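# SPHINX Revisited: Correctness by Closure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tools that learn a database view from yes or no answers serve users who cannot inspect the result, so their correctness has to be proved. Barbançon and Miranker's main theorem on the Sphinx algorithm says that it never loses the intended view and eventually isolates a single query defining it. Their argument passes through five lemmas and a nested induction.

We give a proof that needs no lemma. It follows one query, fixed before learning starts: the conjunction of all predicates true of every positive example. No rule can remove this query, and a complete run removes every other. The proof also identifies the output of the algorithm.

## 1. INTRODUCTION

Different queries often agree on a given database, and then no example drawn from the data can separate them. A learner that must return one query has to discard some that are consistent with every answer it has received. Sphinx (Barbançon and Miranker, 2007) does so by adding a third rule to the two rules of Version Spaces. This *additional rule* may discard the user's own query, so the usual argument that the target always survives is not available.

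The main result on Sphinx has two parts. Theorem 1 says that some query defining the target view always survives. Theorem 2 says that exactly one query survives once every feature vector has been labeled. The original proof follows a substitute for the target that changes whenever the additional rule fires. Most of its effort goes into showing that each new substitute has survived all earlier steps.

We choose a substitute that never changes, the *closure* of the target. The precondition for the additional rule to insert a predicate is precisely that the predicate belongs to the closure. What remains is one set inclusion per rule.

Section 2 credits earlier work, and Section 3 gives a small example. Section 4 defines the algorithm, correcting a misprint in one rule. Section 5 states the theorems, and Section 6 compares the two arguments. Complete proofs are in the Appendix.

## 2. RELATED WORK

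### 2.1 Sphinx

The algorithm and both theorems are due to Barbançon and Miranker (2007), abbreviated BM below. Our references and comparisons are to the version with an Appendix of proofs, and we know of no proof by other authors. Two of their ideas reappear here: replacing the target by a more specific query with the same view, and checking convergence one feature at a time.

### 2.2 Version Spaces and Closed Sets

Boundary sets and the positive and negative rules come from Mitchell (1977). Intersecting positive examples is the classical way to learn a conjunction (Valiant, 1984). The closure of a set of attributes, and the fact that it describes the same objects as the original set, are basic to formal concept analysis (Ganter and Wille, 1999). Ganter and Kuznetsov (2003) relate that theory to version spaces.

### 2.3 Interactive Query Inference

Bonifati, Ciucanu and Staworko (2016) infer joins from labeled tuples. They work with the most specific predicate selecting the positive tuples, and identify the goal up to equivalence on the given instance. This is the closest use of the closure idea that we know, although their learner has no additional rule. Our contribution is the observation that the closure is an invariant of Sphinx, together with the resulting proof. No result from this section is assumed below.

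## 3. A VIEW WITH TWO DEFINITIONS

We use a miniature of BM's product example. A catalog lists one Hoover product and one GE product, and each has a single five-star review. Three predicates on a (review, catalog entry) pair are available:

- $\sigma_1$: the product names agree;
- $\sigma_2$: the rating is five stars;
- $\sigma_3$: the catalog entry is made by Hoover.

The four pairs satisfy the sets of predicates $\{1,2,3\}$, $\{1,2\}$, $\{2,3\}$ and $\{2\}$.

Suppose the user intends the plain join $\{1\}$. Then the first two pairs are positive, and the predicates they share are $\{1,2\}$. This query defines the same view as $\{1\}$, and it is the one Sphinx returns.

## 4. LEARNING WITH THREE RULES

### 4.1 Queries and Labels

Let $F=\{1,\dots,pf\}$ index the candidate predicates, or *features*. We identify a Boolean feature vector with the set of positions where it equals 1. A *query* is a subset of $F$, read as a conjunction.

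**Definition:** *Data Mapping, View*

The set $DM$ of *data mappings* is the Cartesian product of the source tables. The vector $FV(dm)\subseteq F$ lists the predicates true of $dm$. For a fixed projection $\Pi$,

$$DM^+(q)=\{dm\in DM : q\subseteq FV(dm)\},\qquad View(q)=\Pi(DM^+(q)).$$

Fix a *target query* $t\subseteq F$. As in BM's Section 6.2, the members of $DM^+(t)$ are the *positive examples*, and the other data mappings are the *negative examples*.

**Definition:** *Correct Label, Compatibility*

The correct label of a vector $e\subseteq F$ is *mis* if no data mapping has vector $e$. Otherwise it is *pos* if $t\subseteq e$, and *neg* if $t\not\subseteq e$.

A *label sequence* is a finite sequence of pairs (vector, label). The target is *compatible* with the sequence if all its *pos* and *neg* labels are correct.

### 4.2 States and Rules

**Definition:** *State, Query Set*

A *state* $(s,G)$ consists of a query $s$ and a set of queries $G$. The initial state is $(F,\{\emptyset\})$. The surviving queries are

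$$QS(s,G)=\{q : g\subseteq q\subseteq s\text{ for some }g\in G\}.$$

**Definition:** *Rule Operators*

- The *positive rule* $R_p(e)$ replaces $s$ by $s\cap e$.
- The *negative rule* $R_n(e)$ replaces each $g\in G$ such that $g\subseteq e$ by the sets $g\cup\{f\}$, for $f\in F\setminus e$. It then deletes the members of $G$ not contained in $s$.
- The *additional rule* $R_a(f)$ inserts $f$ into $s$ and into every member of $G$. Its *precondition* is that every data mapping whose vector omits $f$ is a negative example.

A pair $(e,pos)$ triggers $R_p(e)$, and a pair $(e,neg)$ triggers $R_n(e)$. After a *neg* or *mis* label, Sphinx applies the additional rules whose preconditions are met. A precondition may be recognized early from the data, or only after the relevant labels have been collected. To cover both cases, we use just two properties of the schedule:

- **(A1)** $R_a(f)$ is applied only if its precondition holds.
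- **(A2)** If the precondition holds, then $R_a(f)$ is applied at the latest when every vector omitting $f$ has received its correct label.

The labels in (A2) are all *neg* or *mis*, so the rule is available when the last of them arrives.

For a rule sequence $RS$, we write $VS(RS)$ for the query set of the state it produces from the initial state. Table 1 shows a run on the data of Section 3. The target $\{1\}$ is discarded by $R_a(2)$.

| Rule | $s$ | Members of $G$ | Surviving queries |
|---|---|---|---|
| (start) | {1,2,3} | ∅ | all |
| $R_n(\{2\})$ | {1,2,3} | {1}, {3} | those containing 1 or 3 |
| $R_a(1)$ | {1,2,3} | {1}, {1,3} | those containing 1 |
| $R_a(2)$ | {1,2,3} | {1,2}, {1,2,3} | {1,2} and {1,2,3} |
| $R_p(\{1,2\})$ | {1,2} | {1,2}, {1,2,3} | {1,2} |

Table 1 – A run that loses the target and keeps its view

### 4.3 A Misprint in the Additional Rule

The formula displayed in BM's Section 5.3.3 inserts $f$ into $s$ but leaves $G$ unchanged. The rule defined above is the one they describe and use. Their accompanying text has it remove the queries lacking $f$, and their proof of Theorem 2 has it set bit $f$ in $s$ and in every member of $G$.

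The correction is necessary. Take $F=t=\{1\}$ and a single data mapping, with vector $\{1\}$. The correct pairs are $(\{1\},pos)$ and $(\emptyset,mis)$. Under the displayed formula neither pair changes the state, so two queries survive and Theorem 2 fails. A remark in the Appendix shows that uniqueness is the only part of BM's two theorems lost under that reading.

## 5. CORRECTNESS

### 5.1 Closure of the Target

**Definition:** *Closure*

The *closure* of $t$ is the query

$$c=\{f\in F : f\in FV(dm)\text{ for every positive example }dm\}.$$

In particular, $c=F$ if there is no positive example. The condition on $f$ is the contrapositive of the precondition of $R_a(f)$. Hence

$$\text{the precondition of }R_a(f)\text{ holds}\iff f\in c.\tag{1}$$

### 5.2 Correctness and Termination

The hypotheses below are BM's. Their conclusions assert that a suitable query exists, and ours add that it is $c$.

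Theorem 1 says that the closure defines the target view and is never discarded.

**Theorem 1:**

Let $t$ be compatible with a label sequence $LS$, and let $RS$ be the rule sequence triggered by $LS$. Then $View(c)=View(t)$ and $c\in VS(RS)$.

Theorem 2 says that nothing else is left after all vectors have been labeled.

**Theorem 2:**

Suppose in addition that $LS$ contains a correctly labeled pair for each of the $2^{pf}$ vectors. Then $VS(RS)=\{c\}$.

## 6. DISCUSSION

### 6.1 What the Closure Saves

BM's Lemma 5 follows the query $t\cup\{f_1,\dots,f_a\}$, where $f_1,\dots,f_a$ are the features inserted so far by the additional rule. When this query grows, the induction hypothesis no longer applies to it. Their proof then re-establishes compatibility with the earlier labels and replays the run in a second induction. Both inductions rely on their Lemmas 3 and 4, which determine exactly which queries the positive and negative rules remove.

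By (1), the closure already contains every feature the additional rule could insert. Nothing has to be replayed, and the order of the rules plays no part. The exact effect of the negative rule is not needed either. We use only that it spares $c$, and that it changes $G$ by enlarging or deleting members.

### 6.2 Convergence

BM's proof of Theorem 2 also asserts that a positive example omitting $f$ clears bit $f$ throughout $G$. The positive rule does not touch $G$, as the last row of Table 1 illustrates. We avoid this step by reasoning about surviving queries, for which removing $f$ from $s$ is enough.

## 7. CONCLUSION

Sphinx computes the closure of the user's query, and both of its guarantees follow directly from the definition of that closure. By Theorem 1, any run with compatible labels that converges, however early, returns $c$. The output therefore depends only on which data mappings are positive, and not on the strategy used to select questions.

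## Appendix

**Theorem 1:**

If $t$ is compatible with $LS$, and $LS$ triggers $RS$, then $View(c)=View(t)$ and $c\in VS(RS)$.

**Proof:**

Every positive example satisfies $t$, so $t\subseteq c$ and hence $DM^+(c)\subseteq DM^+(t)$. Every positive example also satisfies $c$, which is the reverse inclusion. Thus $View(c)=View(t)$.

We show that every state of the run has some $g\in G$ with $g\subseteq c\subseteq s$. Initially $\emptyset\subseteq c\subseteq F$. Given such a $g$, consider the next rule.

- $R_p(e)$: By compatibility, $e$ is the vector of a positive example. So $g\subseteq c\subseteq s\cap e$.
- $R_n(e)$: By compatibility, $t\not\subseteq e$, so there is some $f\in c\setminus e$. After the replacement step, $G$ contains $g$ or $g\cup\{f\}$. That set lies in $c\subseteq s$, so it is not deleted.
- $R_a(f)$: By (A1) and (1), $f\in c$. So $s$ is unchanged and $g\cup\{f\}\subseteq c\subseteq s$.

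Hence $c\in VS(RS)$. ■

**Theorem 2:**

If moreover $LS$ contains a correctly labeled pair for every vector, then $VS(RS)=\{c\}$.

**Proof:**

By Theorem 1, $c\in VS(RS)$. Conversely, let $g\subseteq q\subseteq s$ with $g\in G$ in the final state, and let $f\in F$.

- Suppose $f\notin c$. Some positive example has a vector $e$ omitting $f$. The pair $(e,pos)$ occurs in $LS$, and after $R_p(e)$ we have $f\notin s$. Only $R_a(f)$ could restore $f$, and by (A1) and (1) it is never applied. So $f\notin q$.
- Suppose $f\in c$. By (1) and (A2), $R_a(f)$ is applied, after which every member of $G$ contains $f$. This persists, because the rules only delete members of $G$ or replace them by supersets. So $f\in g\subseteq q$.

Hence $q=c$. ■

**Remark** (the misprinted rule; not used above):

Suppose $R_a(f)$ leaves $G$ unchanged. Then Theorem 1 still holds, and under the hypotheses of Theorem 2 every surviving query defines the target view.

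**Proof:**

In the proof of Theorem 1, the third case now leaves the whole state unchanged, and the other cases are unaffected.

For the second claim, let $q$ survive. The first case in the proof of Theorem 2 gives $q\subseteq c$, so $q$ selects every positive example. If $e$ is the vector of a negative example, then $R_n(e)$ is applied, after which no member of $G$ is contained in $e$. This persists when members are enlarged or deleted, so $q\not\subseteq e$. Thus $DM^+(q)=DM^+(t)$, and $View(q)=View(t)$. ■
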